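# How Many Instrument Values Must Be Valid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validity Set IV (VSIV) estimation removes pairs of instrument values that violate testable implications, but invalid pairs can survive. We determine how many values must be valid for any method to recover a treatment effect. The treatment is binary, and each of $K$ instrument values is observed $m$ times. At least $s$ values, where $s\le K/2$, are valid with a nondegenerate first stage. The observable distributions at the other values are independent draws from unknown bounded densities. For a binary outcome, the two-stage least squares estimand of the valid values is uniformly consistently estimable as $K\to\infty$ if and only if $s$ grows faster than
$$K^{1/3}+\frac{K}{m\min\{m,\log(e+K/m^{3/2})\}}.$$
Below a constant multiple of this threshold, no procedure reliably finds the sign of the effect. When $m=\infty$, the minimax error has order $\min\{1,K^{1/3}/s\}$ and is attained by the longest chain of pairs retained by VSIV estimation. We obtain the corresponding results for every finite outcome support.

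## 1 Introduction

An instrument with many values, such as the identity of a randomly assigned judge, may satisfy the local average treatment effect (LATE) assumptions of Imbens and Angrist (1994) at only some of them. Sun and Wüthrich (2022), henceforth SW, address this problem with VSIV estimation. They check the inequalities of Kitagawa (2015) for each pair of values and estimate LATEs from the pairs that pass. Their consistency results assume that the valid pairs or values are selected correctly with probability approaching one. Otherwise, they guarantee that screening does not increase the asymptotic bias. This paper asks how far any method can go when correct selection is out of reach.

If the invalid values are arbitrary, they can imitate the valid ones, and a valid majority is needed. We consider settings where the violations are idiosyncratic, so that the distribution observed at each invalid value is an independent draw from an unknown bounded density. The violations may be large and need not average out. Treatment effects are heterogeneous.

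The valid values form a chain in the order defined by Kitagawa's inequalities. A fixed fraction of the invalid pairs can pass these inequalities, but long chains of invalid values are rare. Let the outcome take $L$ values, and let $q=2L-1$. We obtain three results in this model.

First, no method can succeed with fewer than a constant multiple of $s_*$ valid values, where $s_*$ is given in (3.1). This lower bound holds for all large $K$ and every number $m$ of observations per value.

Second, the bound gives the exact threshold for consistency. With $m=\infty$, the threshold is $K^{1/q}$, and a simple modification of VSIV estimation attains the minimax rate. With finite $m$, a deconvolution estimator is consistent whenever $s/s_*\to\infty$.

Third, the exact selection assumed by SW needs more valid values than estimation does. With $m=\infty$ and valid propensity scores spread evenly over a known interval, its threshold is $K^{1/(q-1)}$. For a binary outcome, estimation thus follows a cube-root rule and exact selection follows a square-root rule.

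**Notation.** The positive constants $c$ and $C$ may change between occurrences. They depend only on the outcome support and on the constants $v_0$ and $\Lambda$ below. We write $a\asymp b$ if $cb\le a\le Cb$. The norm $\|\cdot\|$ is the maximum norm.

## 2 Partially Valid Instruments with Many Values

### 2.1 Validity Value Sets as Chains

Let $D\in\{0,1\}$ and $Y\in\mathcal Y$, where $\{0,1\}\subseteq\mathcal Y\subset[0,1]$ and $|\mathcal Y|=L$. The instrument takes $K$ equally weighted values. Let $P_z$ be the law of $(Y,D)$ given $Z=z$. It belongs to a simplex $\Delta$ of dimension $q=2L-1$, whose uniform distribution we denote by $U$. Write $p(P)$ and $\mu(P)$ for the means of $D$ and $Y$ under $P$, with $p_z=p(P_z)$ and $\mu_z=\mu(P_z)$.

Define $P\preceq P'$ by
$$P(y,1)\le P'(y,1)\quad\text{and}\quad P(y,0)\ge P'(y,0)\quad\text{for all }y.$$
The set of pairs retained by VSIV estimation in the population is $\mathscr Z_0=\{(z,z'):z\ne z',\ P_z\preceq P_{z'}\}$. A set of values is a *chain* if any two of their laws are comparable. It is a *validity value set* (SW, Definition 3.2) if it can be ordered so that consecutive values satisfy exclusion, random assignment, and monotonicity.

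**Lemma 2.1.** *Given the laws $(P_z)$, a set $V$ with $|V|\ge2$ is a validity value set in some potential outcomes model generating these laws if and only if it is a chain.*

This standard fact lets us work with observable laws. We use the coordinates $x(P)=(p(P),\xi(P))\in[0,1]^q$, where $\xi(P)$ lists the probabilities $P(y,d)$ with $y\neq0$. In these coordinates $U$ has density $q!$, and
$$P\preceq P'\quad\Longrightarrow\quad\|\xi(P')-\xi(P)\|\le p(P')-p(P).\tag{2.1}$$

### 2.2 Idiosyncratic Violations

Fix $v_0\in(0,1/250]$ and $\Lambda\ge2$. Let $\operatorname{Var}_V$ and $\operatorname{Cov}_V$ refer to the uniform distribution on $V$.

**Assumption 2.1.** There is an unknown validity value set $V$ with $|V|\ge s\ge2$ and $\operatorname{Var}_V(p_z)\ge v_0$. The laws $(P_z)_{z\in V}$ are nonrandom.

**Assumption 2.2.** The laws $(P_z)_{z\notin V}$ are independent random elements of $\Delta$. Each has an unknown density with respect to $U$, which may depend on $z$ and is at most $\Lambda$.

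**Assumption 2.3.** Given all the laws, we observe independent samples of size $m$ from each $P_z$. If $m=\infty$, we observe $P_z$ itself.

We call the values outside $V$ invalid. Assumption 2.2 is the restriction that we add to the framework of SW. With a binary outcome, it requires invalid judges to vary idiosyncratically in their leniency and in the outcomes of both their treated and their untreated cases. Some such restriction is necessary: otherwise, for $s\le K/2$, the invalid values could form a second chain with the opposite effect.

Our target is the estimand in Theorem 3.3 of SW, with the propensity score as the instrument:
$$\theta=\frac{\operatorname{Cov}_V(p_z,\mu_z)}{\operatorname{Var}_V(p_z)}.$$
It averages the LATEs of the pairs in $V$ with weights proportional to $(p_z-p_{z'})^2$, so $|\theta|\le1$. Let $\mathcal M(K,s)$ be the class of models satisfying Assumptions 2.1 and 2.2. The minimax risk is
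$$\mathcal R(K,m,s)=\inf_{\widehat\theta}\ \sup_{\mathcal M(K,s)}E|\widehat\theta-\theta|,$$
where the expectation covers the invalid laws and the samples.

### 2.3 Relationship to Other Approaches

With constant effects, valid instruments can be selected by majority or plurality rules (Kang et al., 2016; Guo et al., 2018). With heterogeneous effects, Apfel et al. (2022) use a plurality rule within groups sharing a propensity score. The preprint *On Instrument Selection Under Heterogeneity* (2026) obtains a causally interpretable median from a valid majority, and a set estimand otherwise. Kolesár et al. (2015) and Frandsen et al. (2023) allow many violations, provided that they average out. We need none of these conditions, but we require Assumption 2.2 instead.

The closest mathematical work concerns random point clouds. The order $K^{1/q}$ of the longest chain among $K$ random points is classical (Bollobás and Brightwell, 1991). Arias-Castro et al. (2005, 2006) study curves hidden among uniform points, and the latter paper leaves noisy locations for future work (Section 7.1). The exponents for $m=\infty$ are therefore familiar in geometry. To our knowledge, their use for causal identification is new, as is the threshold for all $m$ with an unknown background.

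Our lower bound uses the unpredictable paths of Benjamini et al. (1998), built in the manner of Häggström and Mossel (1998). Arias-Castro et al. (2008) introduced such paths into detection problems. We combine them with moment matching, as in Lepski et al. (1999). The resolution $\max\{1/m,(m\log K)^{-1/2}\}$ of binomial mixtures appears in Vinayak et al. (2019).

## 3 Limits of Validity Set IV Estimation

### 3.1 Lower Bound

Define
$$\rho=\frac K{m^{q/2}},\qquad\kappa=\min\{m,\log(e+\rho)\},\qquad h_*=K^{-1/q}+(m\kappa)^{-1/2},\qquad s_*=Kh_*^{q-1}.\tag{3.1}$$
For $m=\infty$, this gives $s_*=K^{1/q}$. One can think of $h_*$ as the finest resolution at which the cloud of laws can be seen. Then $s_*$ is the order of the number of uniformly scattered laws in a tube of that width.

**Theorem 3.1.** *There is a constant $K_0$ such that the following hold under Assumption 2.3 for all $K\ge K_0$ and $1\le m\le\infty$.*

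*(i) Let $2\le s\le cs_*$. For every rule that reports a sign, there is a model in $\mathcal M(K,s)$ in which the LATEs between valid values are either all at least $c$ or all at most $-c$, and the rule errs with probability at least $1/3$.*

*(ii) Let $2\le s\le K/2$. Then $\mathcal R(K,m,s)\ge c\min\{1,s_*/s\}$. Moreover, every estimator $\widehat V$ of $V$ satisfies $\sup_{\mathcal M(K,s)}E|\widehat V\triangle V|\ge cs_*$.*

The theorem covers every procedure, whether or not it is based on screening pairs.

### 3.2 Estimation Based on the Longest Chain

Let $f(x)=(1,p,\mu,p^2,p\mu)$, viewed as a function of $x\in[0,1]^q$ and extended to $\mathbb R^q$ by nearest-point projection. For $M\in\mathbb R^5$, define
$$\Theta(M)=\frac{M_1M_5-M_2M_3}{M_1M_4-M_2^2},$$
truncated to $[-1,1]$ and set to zero if the denominator is not positive. With $x_z=x(P_z)$ and $M_A=\sum_{z\in A}f(x_z)$, we have $\theta=\Theta(M_V)$.

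**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 hold with $m=\infty$. Let $\widehat V$ be a longest chain. Then*
$$E|\widehat V\triangle V|\le CK^{1/q}\quad\text{and}\quad E|\Theta(M_{\widehat V})-\theta|\le CK^{1/q}/s.$$
*Hence $\mathcal R(K,\infty,s)\asymp\min\{1,K^{1/q}/s\}$ for $K\ge K_0$ and $2\le s\le K/2$.*

The chain $\widehat V$ depends only on $\mathscr Z_0$, which SW estimate consistently for fixed $K$ (their Proposition 4.1). Theorem 3.2 thus bounds the asymptotic bias obtained by adding a longest-path computation to VSIV estimation. No knowledge of $s$, $v_0$, or $\Lambda$ is needed.

**Example 3.1 (Pairs versus Chains).** Let $Y$ be binary, $m=\infty$, the invalid laws uniform, and $|V|=o(K)$. Two invalid laws are comparable with a fixed positive probability. Their Wald ratio then lies in $[-1,1]$, and it has mean zero by the symmetry $y\mapsto1-y$. Only $o(K^2)$ pairs involve a valid value. By the law of large numbers for U-statistics, the equally weighted average of the retained Wald ratios converges to zero, whatever the true effect. The longest chain recovers $\theta$ as soon as $|V|/K^{1/3}\to\infty$.

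**Remark 3.1 (The Cost of Heterogeneity).** With a constant effect, the valid points $(p_z,\mu_z)$ are collinear. Almost surely, no line contains an invalid point and two other distinct points. Three valid values with distinct propensity scores then suffice when $m=\infty$. Heterogeneity raises this requirement to order $K^{1/q}$.

### 3.3 Estimation with Finitely Many Observations per Value

With finite $m$, a tube as wide as the sampling error contains about $Km^{-(q-1)/2}$ invalid laws, which can exceed $s_*$. We therefore deconvolve before searching for a tube. Suppose that $s\ge s_*$, and set $h=20qh_*$ and $R=(s/s_*)^{1/(5q)}$.

Fix a nonnegative Schwartz function $\varphi$ with integral one and Fourier transform supported in $[-1,1]$. For $j\in\mathbb Z^q$, let
$$\phi_j(x)=\prod_{i=1}^q\varphi(x_i/h-j_i)=\int_{[-1,1]^q}e^{\mathrm i\omega\cdot(x/h-j)}\Phi(\omega)\,d\omega,$$
where $\Phi$ is a fixed integrable function.

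Represent each observation by the coordinates $X\in\{0,1\}^q$ of the point mass at that observation, so that $E[X\mid P_z]=x_z$. Let $\bar X_z$ be the average of the first $\lceil m/2\rceil$ observations at $z$, and denote the remaining ones by $X_{z1},X_{z2},\ldots$. Draw independent Poisson variables $J_z$ with mean $m/8$, and define
$$\widetilde\phi_{jz}=1\{J_z\le m/2\}\operatorname{Re}\int_{[-1,1]^q} e^{-\mathrm i\omega\cdot j}\prod_{l=1}^{J_z}\Big(1+\frac{8\mathrm i\,\omega\cdot X_{zl}}{mh}\Big)\Phi(\omega)\,d\omega,$$
$$\widehat\phi_{jz}=\widetilde\phi_{jz}\,1\{\|\bar X_z-hj\|\le R\sqrt\kappa\,h\},\qquad\widehat n_j=\sum_z\widehat\phi_{jz}.$$
A *tube* is a set
$$\Gamma=\{(t,k)\in\mathbb Z\times\mathbb Z^{q-1}:-R\le t\le1/h+R,\ \|k-\gamma_t\|\le2R+1\},$$
where $\gamma_t\in\mathbb Z^{q-1}\cap[0,1/h]^{q-1}$ and $\|\gamma_{t+1}-\gamma_t\|\le1$. Let $\widehat\Gamma$ maximize $\sum_{j\in\Gamma}\widehat n_j$, which can be done by dynamic programming. The estimator is
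$$\widehat\theta=\Theta\Big(\sum_{j\in\widehat\Gamma}\widehat n_jf(hj)\Big).$$

**Theorem 3.3.** *Suppose that Assumptions 2.1–2.3 hold with $m<\infty$ and $s\ge s_*$. Then $E|\widehat\theta-\theta|\le C(s_*/s)^{1/(5q)}$.*

The three theorems together give the threshold.

**Corollary 3.1.** *Along any sequence with $K\to\infty$, $1\le m\le\infty$, and $2\le s\le K/2$,*
$$\mathcal R(K,m,s)\to0\quad\text{if and only if}\quad s/s_*\to\infty.$$

For a binary outcome and fixed $\epsilon>0$, the threshold has the following orders.

| Observations per value | Order of $s_*$ |
|---|---|
| $m\le\log K$ | $K/m^2$ |
| $\log K\le m\le K^{2/3-\epsilon}$ | $K/(m\log K)$ |
| $m\ge K^{2/3}$ | $K^{1/3}$ |

## 4 Exact Estimation of the Validity Value Set

Theorem 3.3 of SW assumes an estimator that equals $V$ with probability approaching one. By Theorem 3.1(ii), such an estimator cannot have vanishing expected classification error uniformly over $\mathcal M(K,s)$ as $K$ grows. Exact selection becomes possible when the valid values leave no large gaps.

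**Assumption 4.1.** The validity value set $V$ has exactly $s$ elements, with nonrandom laws. Each of the $s$ equal half-open subintervals of $I=[1/4,3/4)$ contains the propensity score of one of them.

**Theorem 4.1.** *Let $m=\infty$ and $2\le s\le K/2$. Over the models satisfying Assumptions 2.2 and 4.1,*
$$\inf_{\widehat V}\sup\mathbb P(\widehat V\ne V)\asymp\min\{1,K/s^{q-1}\}.$$
*This order is attained by a longest chain among the values with $p_z\in I$.*

## 5 Conclusion

When violations are idiosyncratic, a vanishing share of valid instrument values can suffice for consistent estimation, and $s_*$ marks the limit of any such improvement on VSIV estimation.

For finite $m$, our bounds match in the threshold but not in the rate above it, where the exponents are $1$ and $1/(5q)$. The finite-sample estimator also uses the lower bound $s$. We do not provide sharp constants or confidence intervals.

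## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 2.1

Necessity follows from Kitagawa's inequalities and the transitivity of $\preceq$.

For sufficiency, order the chain as $P_1\preceq\dots\preceq P_S$. Let $\varepsilon$ be uniform on $[0,1]$ and set $D_i=1\{\varepsilon\le p_i\}$. Given $\varepsilon\in(p_i,p_{i+1}]$, draw $Y_1$ and $Y_0$ from the normalized measures $P_{i+1}(\cdot,1)-P_i(\cdot,1)$ and $P_i(\cdot,0)-P_{i+1}(\cdot,0)$. Given $\varepsilon\le p_1$, draw $Y_1$ from the normalized $P_1(\cdot,1)$ and set $Y_0=0$. Given $\varepsilon>p_S$, draw $Y_0$ from the normalized $P_S(\cdot,0)$ and set $Y_1=0$. Telescoping shows that this generates each $P_i$.

For $z\notin V$, independently draw $(Y^z,D_z)\sim P_z$ and set $Y_{0z}=Y_{1z}=Y^z$. Take $Z$ independent of all these variables. ∎

### A.2 Proof of Theorem 3.1

We plant about $s_*$ valid laws along a random path of small cubes and show that the distribution of the data barely changes.

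**Step 1: Ordered cubes.** Let $a_0$ be uniform on $\mathcal Y$, with mean $\mu_0$. Let $a$ have full support on $\mathcal Y$ and mean $\mu_0+\beta$, where $\beta>0$. Let $A_p$ be the law under which $D\sim\operatorname{Bernoulli}(p)$ and $Y\sim a_0$ are independent. Define $\psi(y,1)=a(y)$ and $\psi(y,0)=-a_0(y)$. Parametrize laws as
$$P(u,\zeta)=A_{1/2}+u\psi+\zeta.$$
Here $\zeta\in\mathbb R^{q-1}$ lists the entries $\zeta(y,d)$ with $y\ne0$, and $\zeta(0,d)=-\sum_{y\ne0}\zeta(y,d)$. We have $p=1/2+u$, and $U$ again has density $q!$.

For a sufficiently large constant $b$,
$$u'-u\ge b\|\zeta'-\zeta\|\quad\Longrightarrow\quad P(u,\zeta)\preceq P(u',\zeta')\ \text{ and }\ \mu'-\mu\ge\tfrac\beta2(u'-u).\tag{A.1}$$
Enlarging $b$, we may assume that every $P(y,d)$ is at least $c$ on
$$\mathcal B=\{1/8\le u\le3/8,\ \|\zeta\|\le1/(8b)\}.$$
By (A.1), each law in $\mathcal B$ dominates $A_{1/2}$ and has $\mu\ge\mu_0+\beta/16$.

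For $w>0$ with $\delta=(2b+1)w\le1/100$, let $T=\lfloor1/(4\delta)\rfloor$. For $0\le t<T$ and $k\in\mathbb Z^{q-1}$ with $\|k\|\le t$, let $\mathcal C_{t,k}$ be the open cube of side $w$ centered at $(1/8+(t+1/2)\delta,\,wk)$. These cubes are disjoint and lie in $\mathcal B$. If $\|k'-k\|\le1$, then (A.1) applies to every point of $\mathcal C_{t,k}$ and every point of $\mathcal C_{t+1,k'}$.

**Step 2: A random path.** Let $\varepsilon_{j,i}$ be independent and uniform on $[-1,1]^2$, and let $\alpha_j=(1-2^{-1/4})2^{-j/4}$, so that $\sum_{j\ge0}\alpha_j=1$. Put
$$B_t=\sum_{0\le i<t}\sum_{j\ge0}\alpha_j\varepsilon_{j,\lfloor i/2^j\rfloor},\qquad\gamma_t=(\lfloor B_t\rfloor,0,\dots,0)\in\mathbb Z^{q-1}.$$
Then $\gamma_0=0$ and $\|\gamma_{t+1}-\gamma_t\|\le1$.

For $t<t'$, the set $\{t,\dots,t'-1\}$ contains a dyadic block of length $2^j>(t'-t)/4$. Condition on all the variables except the one attached to this block. This fixes $\gamma_0,\dots,\gamma_t$ and leaves $B_{t'}$ uniform on a square of side $2\alpha_j2^j$. Hence, for every $k$,
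$$\mathbb P(\gamma_{t'}=k\mid\gamma_0,\dots,\gamma_t)\le C(t'-t)^{-3/2}.$$

Let $\mathcal I$ count the times $t\ge1$ at which two independent copies of the path agree. Conditioning on one copy and iterating this bound gives $E\binom{\mathcal I}{j}\le C_0^j$, where $C_0=C\sum_{n\ge1}n^{-3/2}$. We can therefore fix $\eta\in(0,1)$ such that
$$E(1+\eta)^{1+\mathcal I}\le\frac{1+\eta}{1-C_0\eta}\le\frac{17}{16}.\tag{A.2}$$

**Step 3: Planting.** Under the null, the laws form a Poisson process on $\Delta$ with intensity $KU/8$. Each cube contains $\lambda=Kq!w^q/8$ points on average. For each point we observe a sample of size $m$. In this step we also reveal which cube, if any, contains the point.

Under the alternative, we draw $\gamma$ and modify the process independently in each cube $\mathcal C_{t,\gamma_t}$. We do so in such a way that the likelihood ratio of each modified cube has second moment at most $1+\eta$ under the null. Distinct cubes are independent under the null, and their likelihood ratios have mean one. By (A.2), the overall likelihood ratio then has second moment at most $17/16$. The total variation distance between the two hypotheses is thus at most $1/8$.

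*Construction A.* Choose $w$ so that $\lambda=1/\eta$. Add one valid point, uniformly distributed, to each cube on the path. Even if the laws are observed, the likelihood ratio of such a cube is its number of points divided by $\lambda$. Its second moment is $1+\eta$. We have planted $T\asymp K^{1/q}$ valid points.

*Construction B.* Suppose that $\rho\ge\rho_0$, a large constant. Let
$$\ell=\min\{m,\lceil2\log\rho\rceil\}\asymp\kappa,\qquad w=c_1\sqrt{\ell/m},$$
where $c_1$ is a small constant.

Let $F$ be a polynomial of degree at most $\ell$. Bernstein's inequality, applied to the antiderivative of $F$ that vanishes at zero, gives $|F(0)|\le(\ell+1)\int_{-1}^1|F|$. By the Hahn–Banach theorem, there is a function $g_1$ with $|g_1|\le2\ell+2$ and $\frac12\int_{-1}^1Fg_1=F(0)$ for all such $F$.

Fix a cube. Let $U_{\mathcal C}$ be uniform on it, and let $\nu$ be uniform on its central axis in the $u$ direction. Let $g$ be the product of rescaled copies of $g_1$ in the $q-1$ other coordinates, so that $|g|\le G=(2\ell+2)^{q-1}$. The signed measure
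$$\sigma=\frac{\nu-gU_{\mathcal C}}{2G}$$
satisfies $|\sigma|(\Delta)\le1$ and annihilates all polynomials of degree at most $\ell$. In each cube on the path, draw Poisson valid points with intensity $\lambda\nu/(2G)$ and Poisson invalid points with intensity $\lambda(1-g/(2G))U_{\mathcal C}$. The total intensity is $\lambda(U_{\mathcal C}+\sigma)$.

Write $Q_0=\int P^{\otimes m}dU_{\mathcal C}$ and $Q_\sigma=\int P^{\otimes m}d\sigma$. The counts of the possible samples are independent Poisson variables. The second moment of the likelihood ratio is therefore $\exp(\lambda\sum Q_\sigma^2/Q_0)$, where the sum runs over samples.

Let $P_c$ be the center of the cube and write $P=P_c(1+r_P)$. Then $|r_P|\le C_1w$ and $\int r_P\,dU_{\mathcal C}=0$. Take $c_1\le1/(4C_1)$, so that $C_1w\le1/4$ and $mC_1^2w^2\le\ell/10$. Jensen's inequality and $\log(1+r)\ge r-r^2$ give $Q_0\ge e^{-\ell/10}P_c^{\otimes m}$. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(P_c)$,
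$$\sum\frac{Q_\sigma^2}{P_c^{\otimes m}}=\iint(1+\langle r_P,r_{P'}\rangle)^m\,d\sigma(P)\,d\sigma(P')\le\sum_{\ell<j\le m}\binom mj(C_1w)^{2j},$$
because the terms of degree at most $\ell$ vanish.

The right side is zero if $\ell=m$. Otherwise it is at most $\sum_{j>\ell}(\ell/10)^j/j!\le10^{-\ell}e^\ell$, and hence
$$\lambda\sum Q_\sigma^2/Q_0\le\lambda e^{-\ell}\le C(\log\rho)^{q/2}/\rho.$$
This is at most $\log(1+\eta)$ for large $\rho_0$. The expected number of valid points is $T\lambda/(2G)\asymp K(m\kappa)^{-(q-1)/2}$.

Use Construction B if $\rho\ge\rho_0$ and $K(m\kappa)^{-(q-1)/2}\ge K^{1/q}$. Otherwise $s_*\le CK^{1/q}$, and we use Construction A.

**Step 4: Return to $K$ values.** The planted points form a chain in which all Wald ratios are at least $\beta/2$, by (A.1). Let $N$ be their number and $\bar N=EN$. In both constructions $\bar N\asymp s_*$. Also $\bar N\le K/32$ for large $K$; for Construction B this uses $T\lambda\le K/8$ and $G\ge2$.

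With probability tending to one, uniformly in $m$, the following hold:

- There are at most $K/2$ points in total, under either hypothesis.
- Under the alternative, $\bar N/2\le N\le2\bar N$.
- Under the alternative, the planted propensity scores have variance at least $1/250$.

The first two follow from Chebyshev's inequality. For the third, the propensity scores of the cube centers have variance $\delta^2(T^2-1)/12>0.0047$. In Construction A the cubes shrink to their centers. In Construction B we have a growing sample from a distribution with at least this variance.

Given the path and their number, the invalid points are i.i.d. Their density is $1$ under the null and in Construction A. In Construction B it is at most $(3K/16)/(K/8-\bar N)\le2$.

Now discard the cube labels, add uniform invalid values to bring the total to $K$, and assign the $K$ labels at random. This applies the same randomization to the data under both hypotheses. Given the path, the valid laws, and the role of each label, Assumption 2.2 holds. Failure of the listed events changes the probabilities below by $o(1)$.

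**Step 5: Conclusion.** For (i), take $s\le\bar N/2$ and let $V$ consist of the planted values. Repeat the construction with a distribution $a$ whose mean is below $\mu_0$. This gives two priors, concentrated up to probability $o(1)$ on $\mathcal M(K,s)$, whose LATEs have opposite signs and are bounded away from zero. Both data distributions lie within $1/8$ of the same null. Every sign rule therefore has average error probability at least $3/8-o(1)$.

For (ii), let $s_0=\max\{s,\lceil8\bar N\rceil\}\le K/2$. Under both hypotheses, use $s_0$ of the added labels for valid values. Give $\lfloor s_0/2\rfloor$ of them the law $A_{1/4}$ and the others the law $A_{1/2}$. Their propensity scores have variance at least $1/72$.

Under the null, $|V|=s_0$ and $\theta=0$. Under the alternative, $V$ also contains the planted values and is still a chain. Since $N\le s_0/4$, the variance over $V$ is at least $1/90$, and the mean propensity score $\bar p$ is at most $0.575$. Every planted value has $p_z\ge0.625$. Thus
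$$\theta=\frac{\sum_{z\text{ planted}}(p_z-\bar p)(\mu_z-\mu_0)}{(s_0+N)\operatorname{Var}_V(p_z)}\ge\frac{c\bar N}{s_0}\ge c\min\{1,s_*/s\}.$$
The hypotheses are within $1/8$ in total variation, so Le Cam's two-point argument gives the risk bound. The same argument applied to $|\widehat V|$ gives the last claim, since $|V|$ differs between them by at least $\bar N/2$. ∎

### A.3 Proofs of Theorems 3.2 and 4.1

**Lemma A.1.** *Under Assumption 2.1, $|\Theta(M)-\theta|\le C\|M-M_V\|/|V|$ for all $M\in\mathbb R^5$.*

**Proof.** The map $\Theta$ is invariant to positive scaling. Its denominator is at least $v_0$ at the bounded vector $M_V/|V|$, so $\Theta$ is Lipschitz on a ball of radius $c$ around that vector. Outside the ball, use $|\Theta-\theta|\le2$. ∎

**Lemma A.2.** *Let $\tau,t>0$ and $\pi=K\Lambda(q!)^2\tau^{-q}$. Under Assumption 2.2, for each fixed law $Q$, the expected number of sequences of $j$ distinct invalid values with*
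$$Q\preceq P_{z_1}\preceq\dots\preceq P_{z_j},\qquad p_{z_j}\le p(Q)+t,$$
*is at most $e^{\tau t}\pi^j$. The same bound holds for descending sequences.*

**Proof.** The laws $P\succeq Q$ with $p(P)\le p(Q)+r$ lie in a cube of side $r$ in the coordinates $x$. An invalid law falls there with probability at most $\Lambda q!r^q$. Integrating against $\tau e^{-\tau r}dr$ gives
$$E\big[e^{-\tau(p_z-p(Q))}1\{Q\preceq P_z\}\big]\le\Lambda(q!)^2\tau^{-q}.$$
Bound the indicator of $p_{z_j}\le p(Q)+t$ by $e^{\tau(t-p_{z_j}+p(Q))}$. Then apply the display successively to $z_j,\dots,z_1$, using independence, and sum over at most $K^j$ sequences. The descending case is symmetric. ∎

**Proof of Theorem 3.2.** Let $N_0$ be the length of the longest chain of invalid values. Choose $\tau$ so that $\pi=1/e$. Conditioning on the lowest law and applying Lemma A.2 with $t=1$ gives $\mathbb P(N_0\ge j)\le Ke^{\tau+1-j}$. Hence
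$$EN_0\le\tau+\log K+3\le CK^{1/q}.$$
We have $|\widehat V\setminus V|\le N_0$. Since $|\widehat V|\ge|V|$, also $|V\setminus\widehat V|\le N_0$. Lemma A.1 gives the bound for $\theta$, and Theorem 3.1(ii) gives its optimality. ∎

**Proof of Theorem 4.1.** For the upper bound, take $\tau=s$. We may assume $s\pi\le e^{-2}$, since the claim is trivial otherwise.

If $\widehat V\cap V=\varnothing$, there is a chain of $s$ invalid values with propensity scores in $I$. By Lemma A.2, this has probability at most
$$Ke^{s/2}\pi^{s-1}\le s^qe^{s/2}\pi^s\le C\pi.$$

Otherwise, the common elements of $\widehat V$ and $V$ cut both chains into segments. If $\widehat V\ne V$, then $|\widehat V|\ge|V|$ implies that some segment contains $j\ge1$ invalid elements of $\widehat V$ and at most $j$ elements of $V$. This segment is adjacent to a valid value. By Assumption 4.1, it extends at most $(j+2)/(2s)$ from that value in propensity score. Lemma A.2 bounds the probability of such a segment by
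$$2s\sum_{j\ge1}e^{(j+2)/2}\pi^j\le Cs\pi\le CK/s^{q-1}.$$

For the lower bound, use the coordinates of Step 1 of Appendix A.2 with $a=a_0$. Center a cube of side $w=c/s$ at $A_p$ for the midpoint $p$ of each subinterval. For small $c$, these cubes lie in $\Delta$, stay within their subintervals, and are ordered. Draw one valid law uniformly from each cube, draw $K-s$ invalid laws from $U$, and assign labels at random.

Given all the laws, every selection of one value per cube is equally likely to be $V$. If some invalid law lies in a cube, any estimator therefore errs with conditional probability at least $1/2$. The error probability is at least
$$\tfrac12\big[1-(1-q!\,sw^q)^{K-s}\big]\ge c\min\{1,K/s^{q-1}\}.\qquad∎$$

### A.4 Proof of Theorem 3.3

Write $S=|V|$. Since $s_*\le s\le S\le K$ and $1\le\kappa\le m$, we have
$$1/m\le h_*\le1,\qquad m\ge2,\qquad1\le R\le1/h_*,\qquad s_*\le SR^{-5q}.\tag{A.3}$$
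Moreover, $Kh_*^q\ge\kappa^{-q/2}\max\{1,\rho\}\ge c\,\kappa^{-q/2}e^\kappa$. Therefore
$$1/h_*\le Cs_*\kappa^{q/2}e^{-\kappa}.\tag{A.4}$$
There are at most $e^{C/h_*}$ tubes, each with at most $CR^{q-1}/h_*$ elements. Poisson summation and the decay of $\varphi$ give
$$\sum_j\phi_j(x)=1,\qquad\sum_j\phi_j(x)\|hj-x\|\le Ch,\qquad\int\phi_j=h^q.\tag{A.5}$$
Define
$$n_j=\sum_{z\in V}\phi_j(x_z),\qquad W=\max_\Gamma\sum_{j\in\Gamma}|\widehat n_j-n_j|.$$
Steps 1–3 show that $EW\le CS/R$.

**Step 1: The deconvolution weights.** Each factor in the product defining $\widetilde\phi_{jz}$ has modulus at most $e^\tau$, where
$$\tau=32q^2/(mh)^2\le0.08\,\kappa/m.$$
Thus $|\widetilde\phi_{jz}|\le Ce^{\kappa/25}$.

If the sample were unlimited and $J_z$ were not truncated, the Poisson generating function would give the product conditional mean $e^{\mathrm i\omega\cdot x_z/h}$. Truncation changes this mean by at most
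$$E\big[e^{\tau J_z}1\{J_z>m/2\}\big]\le e^{-m/2}Ee^{1.08J_z}\le e^{-m/4}.$$
Consequently,
$$\big|E[\widetilde\phi_{jz}\mid P_z]-\phi_j(x_z)\big|\le Ce^{-m/4}.\tag{A.6}$$

Let $r=R\sqrt\kappa\,h\ge m^{-1/2}$ and $\mathcal E_{jz}=\{\|\bar X_z-hj\|\le r\}$. Given $P_z$, this event is independent of $\widetilde\phi_{jz}$. For each $z$, at most $C(R\sqrt\kappa)^q$ of these events occur.

Since $E[\|\bar X_z-x_z\|\mid P_z]\le\sqrt{q/m}\le\sqrt\kappa\,h$, Markov's inequality and (A.5) yield
$$\sum_j\phi_j(x_z)\,\mathbb P(\mathcal E_{jz}^c\mid P_z)\le C/R.\tag{A.7}$$
If $\|x_z-hj\|>2r$, Hoeffding's inequality bounds $\mathbb P(\mathcal E_{jz}\mid P_z)$ by $\exp(-m\|x_z-hj\|^2/4)$. Integrating against the density of $x_z$ gives
$$\mathbb P(\mathcal E_{jz})\le Cr^q\quad\text{for }z\notin V.\tag{A.8}$$

**Step 2: Bias.** Fix a tube. There are three contributions to $\sum_{j\in\Gamma}|E\widehat n_j-n_j|$.

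- By (A.7), the indicators of $\mathcal E_{jz}$ remove valid mass at most $CS/R$.
- By (A.5) and Assumption 2.2, the invalid values add mass at most $CK|\Gamma|h^q\le CR^{q-1}s_*$.
- By (A.6), truncation contributes at most $CK(R\sqrt\kappa)^qe^{-m/4}\le CR^qs_*$. Here we use $K\le s_*m^{q-1}$ and $\kappa\le m$.

By (A.3), the total is at most $CS/R$, uniformly over tubes.

**Step 3: Fluctuations.** For a tube $\Gamma$ and signs $\epsilon_j\in\{-1,1\}$, let $\chi_z=\sum_{j\in\Gamma}\epsilon_j\widehat\phi_{jz}$. These variables are independent across $z$ and bounded in absolute value by
$$B=CR^q\kappa^{q/2}e^{\kappa/25}.$$
By (A.8), the expected number of nonzero $\chi_z$ is at most
$$S+CK|\Gamma|r^q\le\bar n:=CR^{2q-1}\kappa^{q/2}S.$$
Their sum thus has variance at most $B^2\bar n$. By (A.4), the logarithm of the number of choices of tube and signs is at most
$$H=CR^{q-1}s_*\kappa^{q/2}e^{-\kappa}.$$
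Bernstein's maximal inequality gives
$$E\max_\Gamma\sum_{j\in\Gamma}|\widehat n_j-E\widehat n_j|\le C\big(B\sqrt{\bar nH}+BH\big)\le C\big(R^{5q/2-1}\sqrt{Ss_*}+R^{2q-1}s_*\big).$$
The exponential factors absorb all powers of $\kappa$. By (A.3), the right side is at most $CS/R$. Together with Step 2, this proves $EW\le CS/R$.

**Step 4: The selected tube.** By (2.1) and linear interpolation, the valid laws lie on the graph $\xi=F(p)$ of a 1-Lipschitz function $F:\mathbb R\to[0,1]^{q-1}$. The sequence $\gamma_t=\lfloor F(th)/h\rfloor$ defines a tube $\Gamma^*$. This tube contains every $j$ with $\|j-x_z/h\|\le R$ for some $z\in V$. Hence (A.5) gives
$$\sum_{j\in\Gamma^*}n_j\ge S-CS/R.$$
By the optimality of $\widehat\Gamma$, we have $\sum_{j\in\widehat\Gamma}n_j\ge\sum_{j\in\Gamma^*}n_j-2W$. Since $\sum_jn_j=S$,
$$\sum_j\big|\widehat n_j1\{j\in\widehat\Gamma\}-n_j\big|\le3W+CS/R.$$
The function $f$ is bounded and Lipschitz, so (A.5) implies
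$$E\Big\|\sum_{j\in\widehat\Gamma}\widehat n_jf(hj)-M_V\Big\|\le C(EW+S/R+Sh)\le CS/R.$$
Lemma A.1 now gives $E|\widehat\theta-\theta|\le C/R=C(s_*/s)^{1/(5q)}$. ∎
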